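# The Worst-Case Cost of Pairwise Training in Circuit-Guided Deliberation

Claude

*Autonomous unpublished manuscript*

## Abstract

Circuit-Guided Deliberation (CGD) uses a pairwise logistic loss to learn which of $n$ message combinations a language-model agent should read. Meng et al. (2026) bound its expected utility gap by a covariance term, an activation-replacement term, and $\sqrt{n\mathcal E}$, where $\mathcal E$ is the excess loss. However, this bound can exceed one even when the loss is minimized, so it does not show how much utility pairwise training can lose. In this work, we prove that the largest gap at a loss minimizer is exactly
$$\eta_n=\frac{n-2}{(\sqrt n+1)^2}.$$
With excess loss at most $\varepsilon\le1$, the largest gap lies between $\eta_n+(1-\eta_n)\sqrt\varepsilon$ and $\eta_n+2(1-\eta_n)\sqrt\varepsilon$. We also strengthen the earlier bound on every instance. We replace $\sqrt{n\mathcal E}$ by $\sqrt{2\mathcal E}$, reduce the activation-replacement term, and prove that all three resulting coefficients are optimal. Since $n$ is exponential in the number of messages, this removes an exponential factor from the training term.

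## 1 Introduction

A message from one language-model agent may help or mislead another, so a multi-agent system has to decide which messages to deliver. CGD (Meng et al., 2026) scores every subset of the available messages and delivers the subset with the highest score. It learns the scores by comparing pairs of subsets on which the receiving agent performs differently.

Convex pairwise losses are known to be inconsistent for ranking (Duchi et al., 2010; Gao & Zhou, 2011). Meng et al. (2026) control the resulting utility gap through the covariances between task utilities. They also give examples with two messages in which a loss minimizer has a gap approaching $2/9$. Their analysis leaves open whether worse examples exist, what happens with more messages, and whether training must become more accurate as messages are added. This leads to the following question:

*How much task utility can pairwise training lose, and how does this amount depend on the number of message combinations and the accuracy of training?*

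To answer it, we show that a large utility gap always allows a large decrease in the loss. We use two kinds of score changes. The first moves two scores, and we show that their comparisons with the other combinations add no curvature cost. The second moves the scores along a vector field chosen so that comparisons among the other combinations have a favorable sign.

Our contributions are the following:

- We strengthen Theorem 2 of Meng et al. (2026) under the same assumptions. The training term becomes independent of $n$, and each coefficient is optimal for every $n\ge3$ (Theorem 1).
- We determine the exact worst-case gap of a loss minimizer for every $n$. It equals $2/9$ for two messages and tends to one as messages are added (Theorem 2).
- We determine the additional gap caused by inexact training within a factor of two, uniformly in $n$ and the excess loss (Theorem 2). This result and the exact worst case extend to utilities in $[0,1]$ (Corollary 2).

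## 2 Related Work

**Message selection.** The closest work is Meng et al. (2026), whose setting we adopt. Two of our ingredients come from their analysis. One is moving the selected and optimal scores in opposite directions. The other is their three-outcome example for $n=4$, which we extend to all $n$ and optimize.

**Consistency of ranking losses.** Duchi et al. (2010), Gao & Zhou (2011), and Calauzènes et al. (2012) establish inconsistency results for convex ranking losses. Consistent alternatives include univariate losses (Dembczyński et al., 2012) and order-preserving losses (Buffoni et al., 2011). We keep the logistic loss of Burges et al. (2005) and measure its inconsistency for selecting one item.

**Quantitative calibration.** Bartlett et al. (2006) give optimal conversions from surrogate risk to classification risk. Our function $\psi$ is their transform for the logistic loss. Osokin et al. (2017) introduce consistency up to a level $\eta$, and Struminsky et al. (2018) bound this level for quadratic surrogates. Theorem 2 identifies the exact level for the pairwise logistic loss.

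**Bradley–Terry aggregation.** When all pairs are compared equally often, Bradley–Terry scores follow the Borda count (Siththaranjan et al., 2024). Gölz et al. (2025) study the resulting welfare distortion, and Badithela et al. (2026) give an example in which a Bradley–Terry ranking disagrees with mean rewards. In our setting, the error arises because ties are discarded, which gives the pairs unequal weights.

## 3 Message Selection under Pairwise Training

In this section, we define the quantities in our bounds and then examine the existing guarantee.

Let $\mathcal S$ be a family of $n\ge2$ message combinations that contains the empty combination $\varnothing$. CGD uses all subsets of a message set $\mathcal C$, so $n=2^{|\mathcal C|}$. Our results hold for every $n$. After reading combination $i$, the receiver returns an answer with task utility $U_i\in\{0,1\}$. We condition on the messages and the scoring inputs, so the scores $s\in\mathbb R^n$ are fixed. The utilities may have any joint distribution, and we write $p_i=\mathbb E[U_i]$.

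CGD selects a combination $\widehat{\mathcal A}$ with the highest score, breaking ties in a fixed order. Let $\mathcal A^\star$ maximize $p_i$. If these combinations coincide, all upper bounds below are trivial. Otherwise, we number the combinations so that
$$\widehat{\mathcal A}=1,\qquad \mathcal A^\star=2,\qquad J=\{3,\dots,n\},\qquad m=|J|=n-2.$$

### 3.1 Metrics for Message Selection

**Utility gap.** The expected utility lost by CGD is $R=p_2-p_1$.

**Excess loss.** Let $\phi(x)=\log(1+e^{-x})$ and $x_+=\max\{x,0\}$. The expected pairwise loss and the excess loss are
$$\mathcal L(s)=\mathbb E\sum_{i\ne j}(U_i-U_j)_+\,\phi(s_i-s_j),\qquad \mathcal E=\mathcal L(s)-\inf_{s'\in\mathbb R^n}\mathcal L(s').\tag{1}$$
CGD sets the score of $\varnothing$ to zero. We omit this normalization because a common shift changes neither the loss nor the selection.

**Activation-replacement error.** In an activation-replacement run, the receiver reads no message, but some of its activations are copied from the run with combination $i$. Let $U_i^{\rm act}\in\{0,1\}$ be the utility of this run, with mean $p_i^{\rm act}$. Let $\delta_i$ be the probability that the two runs give different answers, and let $\delta=\max_i\delta_i$. We use only two facts: $\Pr(U_i^{\rm act}\ne U_i)\le\delta_i$, and $\delta_\varnothing=0$ because the two runs coincide for $\varnothing$. For $j\in J$, we define
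$$c_j=\operatorname{Cov}\big(U_1^{\rm act}-U_2^{\rm act},\,U_j^{\rm act}\big).$$

### 3.2 Key Observations

In this notation, Theorem 2 of Meng et al. (2026) states that
$$R\le\sum_{j\in J}(c_j)_++\sqrt{n\mathcal E}+4(n-2)\delta.\tag{2}$$

**The existing bound requires exponentially accurate training.** Even if the first and third terms vanish, (2) guarantees a gap of at most $r<1$ only when $\mathcal E\le r^22^{-|\mathcal C|}$.

**A loss minimizer can lose almost all of the utility.** Consider the following distribution.

| Probability | $U_1$ | $U_2$ | $U_j$ for all $j\in J$ |
|---|---|---|---|
| $\alpha$ | 0 | 1 | 0 |
| $\beta$ | 1 | 0 | 1 |
| $\xi$ | 1 | 1 | 0 |

*Table 1: The three-outcome family, with $\alpha+\beta+\xi=1$ and $p_2-p_1=\alpha-\beta$.*

Combination 1 never loses a comparison to a member of $J$. Combination 2 loses to all of them whenever it fails. For suitable $\beta$ and $\xi$ of order $n^{-1/2}$, these comparisons offset the much higher success probability of combination 2. Proposition 1 in Appendix B.1 gives the exact values.

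**Remark.** The first observation concerns the analysis, and Theorem 1 removes that requirement. The second concerns the loss itself, and Theorem 2 shows that Table 1 contains its worst case.

## 4 Message-Selection Guarantees

We first give the optimal form of (2). We then characterize the gap without reference to covariances.

### 4.1 A Guarantee with Optimal Coefficients

For $z\in[0,1]$, let
$$\psi(z)=\frac{1+z}{2}\log(1+z)+\frac{1-z}{2}\log(1-z)=\sum_{l\ge1}\frac{z^{2l}}{2l(2l-1)}.$$
Since $\psi(1)=\log2<0.7$, the series gives
$$z^2/2\le\psi(z)\le z^2/2+z^4/5.\tag{3}$$
We set $\psi^{-1}(\varepsilon)=1$ for $\varepsilon\ge\log2$. Then $\psi^{-1}(\varepsilon)\le\sqrt{2\varepsilon}$ for all $\varepsilon\ge0$.

**Theorem 1 (Utility gap with optimal coefficients).** *For every $n\ge2$, every joint distribution, and all finite scores,*
$$R\le\sum_{j\in J}\big(c_j+\delta_1+\delta_2+\delta_j-R\,p_j^{\rm act}\big)_++\psi^{-1}(\mathcal E).\tag{4}$$
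*In particular, for $n\ge3$,*
$$R\le\sum_{j\in J}(c_j)_++\sqrt{2\mathcal E}+(3n-7)\delta.\tag{5}$$
*For each $n\ge3$, inequality (5) becomes false if any one of the coefficients $1$, $\sqrt2$, and $3n-7$ is decreased.*

Appendix B.2 contains the proof. The right-hand side of (5) never exceeds that of (2), and it is strictly smaller whenever $\mathcal E>0$ or $\delta>0$. The negative terms in (4) give a further improvement. If the success probabilities are bounded away from zero, they remove $n$ from the whole bound.

**Corollary 1 (A bound independent of the number of combinations).** *If $n\ge3$ and $p_j^{\rm act}>0$ for all $j\in J$, then*
$$R\le\max\Big\{\max_{j\in J}\frac{c_j+3\delta}{p_j^{\rm act}},\ \sqrt{2\mathcal E}\Big\}.$$

### 4.2 The Worst-Case Utility Gap

Let $G_n(\varepsilon)$ be the supremum of $R$ over all joint distributions of $n$ binary utilities and all finite scores with $\mathcal E\le\varepsilon$.

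**Theorem 2 (Worst-case utility gap).** *Let $n\ge2$ and $\eta_n=(n-2)/(\sqrt n+1)^2$. For every joint distribution and all finite scores,*
$$R\le\eta_n+2(1-\eta_n)\sqrt{\mathcal E}.\tag{6}$$
*Conversely, for every $\varepsilon\in[0,1]$,*
$$G_n(\varepsilon)\ge\eta_n+(1-\eta_n)\sqrt\varepsilon.\tag{7}$$
*In particular, $G_n(0)=\eta_n$. This value is attained by a distribution from Table 1 and finite scores that minimize the loss.*

Appendix B.3 contains the proof. Theorem 2 shows that the value $2/9$ approached by Meng et al. (2026) is the worst case for two messages. With more messages, the worst case grows as $\eta_n=1-2/\sqrt n+O(1/n)$. Table 2 compares the two bounds on the extremal instances.

| Messages | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|
| Combinations $n$ | 4 | 8 | 16 | 64 | 1024 |
| Earlier bound (2) | 0.54 | 1.39 | 2.62 | 6.76 | 30.93 |
| Bound (6), equal to the true gap | 0.222 | 0.409 | 0.560 | 0.765 | 0.938 |

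*Table 2: Bounds on the extremal instances of Proposition 1, with $\mathcal E=\delta=0$. Entries are evaluated from closed forms.*

The loss (1) is also defined for graded utilities, such as partial-credit scores. These have the same worst case.

**Corollary 2 (Graded utilities and averages over tasks).** *Theorem 2 holds unchanged for utilities in $[0,1]$. For any distribution over tasks with $n$ combinations each, (6) also holds with $R$ and $\mathcal E$ replaced by their averages over tasks.*

## 5 Conclusion

We determine the largest utility gap that exact pairwise logistic training can cause in message selection. We also determine the additional cost of inexact training within a factor of two, and we give the covariance-based guarantee for CGD with optimal coefficients. Adding messages does not increase the training term of this guarantee. It does increase the worst-case effect of dependent utilities, at the exact rate $\eta_n$.

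## AI use statement

This paper, including its proofs, was produced by an AI system. It reports no experiments.

## Appendix A: Notations

The proofs use the following symbols in addition to those of Sections 3 and 4.

| Symbol | Meaning |
|---|---|
| $a_{ij}$ | $\Pr(U_i=1,U_j=0)$, so that $a_{ij}-a_{ji}=p_i-p_j$ |
| $D_{ij}$ | $a_{ij}+a_{ji}=\Pr(U_i\ne U_j)$ |
| $\gamma_j$ | $\mathbb E[U_j(U_1-U_2)]=a_{j2}-a_{j1}$, for $j\in J$ |
| $t_{ij}$ | $\tanh((s_i-s_j)/2)$ |
| $k$ | $1/(\sqrt n+1)$ |
| $B(y)$ | $m(\sqrt{1+y}-1)^2$, for $y\ge0$ |

Direct calculation gives
$$1-k=\sqrt n\,k,\qquad \eta_n=mk^2=1-2k-k^2,\qquad B(1-\eta_n)=\eta_n.\tag{8}$$

## Appendix B: Proofs

We begin with a reduction to equal top scores and an analysis of Table 1. We then prove Theorem 1 and Theorem 2, each from one lemma.

### B.1 The Pairwise Loss and the Three-Outcome Family

We have $\mathcal L(s)=\sum_{i\ne j}a_{ij}\phi(s_i-s_j)$ and $\phi(-x)=\phi(x)+x$. With $x=s_i-s_j$, the unordered pair $\{i,j\}$ therefore contributes the convex function
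$$a_{ij}\phi(x)+a_{ji}\phi(-x)=D_{ij}\phi(x)+a_{ji}x=D_{ij}\log\Big(2\cosh\frac x2\Big)-\frac{p_i-p_j}{2}\,x.\tag{9}$$

**Lemma 1 (Reduction to equal top scores).** *Let $s_2\le s_1$, and obtain $\tilde s$ from $s$ by raising $s_2$ to $s_1$. If $h\in\mathbb R^n$ satisfies $h_2\ge h_i$ for all $i$, then the excess loss of $s$ satisfies $\mathcal E\ge\mathcal L(\tilde s)-\mathcal L(\tilde s+h)$.*

*Proof.* Each pair $\{2,i\}$ contributes a convex function $f_i(s_2-s_i)$. Since $h_2-h_i\ge0$, the difference $f_i(x)-f_i(x+h_2-h_i)$ is nonincreasing in $x$. We have $s_2-s_i\le\tilde s_2-\tilde s_i$, and the other pairs have the same score differences under $s$ and $\tilde s$. Hence
$$\mathcal E\ge\mathcal L(s)-\mathcal L(s+h)\ge\mathcal L(\tilde s)-\mathcal L(\tilde s+h).\qquad\square$$

In examples with $s_1=s_2$, we give label 1 to the combination favored by the tie rule.

**Proposition 1 (Loss minimizers in the three-outcome family).** *For $\xi\in(0,1)$, set*
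$$\sigma=\frac{1-\xi}{2(1+(n-1)\xi)},\qquad\beta=(1+\xi)\sigma,\qquad\alpha=\beta+2m\xi\sigma.$$
*Under Table 1, the scores $s_1=s_2=0$ and $s_j=\log\frac{\sigma}{1-\sigma}<0$ for $j\in J$ minimize $\mathcal L$, and $R=2m\xi\sigma$. For $\xi=k$, we have $R=\eta_n$.*

*Proof.* The probabilities are positive, and $\alpha+\beta=2\sigma(1+(n-1)\xi)=1-\xi$. Also, $\sigma<1/2$. Combination 2 is optimal because $p_2\ge p_1>p_j$ for $j\in J$. The nonzero weights are
$$a_{21}=\alpha,\quad a_{12}=\beta,\quad a_{1j}=\xi,\quad a_{2j}=1-\beta,\quad a_{j2}=\beta\qquad(j\in J).\tag{10}$$
At the stated scores,
$$\partial_j\mathcal L=(1+\xi)\sigma-\beta=0\quad(j\in J),\qquad \partial_1\mathcal L=\frac{\alpha-\beta}{2}-m\xi\sigma=0.$$
The partial derivatives sum to zero, so $\partial_2\mathcal L=0$ as well. By convexity, $s$ is a minimizer. For $\xi=k$, we have $1+(n-1)k=\sqrt n$. Thus (8) gives $\sigma=k/2$ and $R=mk^2=\eta_n$. $\square$

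**The role of ties.** The value $\eta_n$ is not an artifact of tie-breaking. Let $n\ge3$. For fixed scores that are constant on $J$, the two stationarity equations and $\alpha+\beta+\xi=1$ form a linear system in $(\alpha,\beta,\xi)$. At the scores above, this system has a unique solution, which is positive. It therefore still has a nearby positive solution after $s_1$ is increased slightly. This gives loss minimizers with a unique highest score and gaps tending to $\eta_n$.

### B.2 The Guarantee with Optimal Coefficients

**Lemma 2 (Moving two scores).** *Let $\Gamma=\sum_{j\in J}(\gamma_j)_+$. Then $R\le\Gamma+\psi^{-1}(\mathcal E)$.*

*Proof.* We may assume $R>\Gamma$. Fix $0<z<R-\Gamma$ and let $\tau=\operatorname{artanh}z$. We apply Lemma 1 with $h_1=-\tau$, $h_2=\tau$, and $h_j=0$ for $j\in J$. By (9), the loss of the pair $\{1,2\}$ decreases by
$$R\tau-D_{12}\log\cosh\tau\ge R\tau-\log\cosh\tau.\tag{11}$$

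Now fix $j\in J$. Let $r=s_1-s_j\ge0$ and $\sigma=1/(1+e^r)$, and define
$$X=\phi(r-\tau)-\phi(r)=\log\big(1+\sigma(e^\tau-1)\big),$$
$$Y=\phi(r)-\phi(r+\tau)=-\log\big(1-\sigma(1-e^{-\tau})\big).$$
These quantities satisfy
$$0\le Y\le X,\qquad X+Y\le\tau,\qquad Y\ge(1-R)X.\tag{12}$$
The first relation holds because $\phi$ is decreasing and convex. The second is equivalent to $1+e^{\tau-r}\le e^\tau+e^{-r}$, that is, to $(e^\tau-1)(1-e^{-r})\ge0$. For the third, we use $\log(1+x)\le x$ twice to obtain
$$Y\ge\sigma(1-e^{-\tau})=e^{-\tau}\sigma(e^\tau-1)\ge e^{-\tau}X,$$
and we note that $e^{-\tau}=\sqrt{(1-z)/(1+z)}\ge1-z\ge1-R$.

For binary utilities, $D_{ij}=p_i+p_j-2\mathbb E[U_iU_j]$. Moreover, at most two of the three pairs among $U_1,U_2,U_j$ can disagree. Hence
$$D_{2j}-D_{1j}=R+2\gamma_j,\qquad D_{1j}+D_{2j}\le2-D_{12}\le2-R.\tag{13}$$
By (9), the total loss of the pairs $\{1,j\}$ and $\{2,j\}$ decreases by
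$$
\begin{aligned}
D_{2j}Y-D_{1j}X-\tau\gamma_j
&=\tfrac12(D_{2j}-D_{1j})(X+Y)-\tfrac12(D_{1j}+D_{2j})(X-Y)-\tau\gamma_j\\
&\overset{(a)}{\ge}Y-(1-R)X-\gamma_j(\tau-X-Y)\\
&\overset{(b)}{\ge}-\tau(\gamma_j)_+.
\end{aligned}
$$
Step (a) uses (13) and $X\ge Y$, and step (b) uses (12).

Pairs within $J$ do not change. Summing over $j$ and adding (11), we obtain
$$\mathcal E\ge(R-\Gamma)\tau-\log\cosh\tau\ge z\tau-\log\cosh\tau=\psi(z).$$
Letting $z$ increase to $R-\Gamma$ proves the lemma. $\square$

*Proof of Theorem 1.* Let $W=U_1-U_2$ and $W^{\rm act}=U_1^{\rm act}-U_2^{\rm act}$. Since $|W|\le1$ and $\mathbb E[W]=-R$,
$$\gamma_j\le\mathbb E[WU_j^{\rm act}]+\delta_j=\operatorname{Cov}(W,U_j^{\rm act})-Rp_j^{\rm act}+\delta_j.$$
In addition,
$$\operatorname{Cov}(W,U_j^{\rm act})-c_j=\mathbb E\big[(W-W^{\rm act})(U_j^{\rm act}-p_j^{\rm act})\big]\le\delta_1+\delta_2.$$
Substituting these bounds into Lemma 2 gives (4).

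Recall that $\delta_\varnothing=0$. If $\varnothing\in J$, then $\sum_{j\in J}(\delta_1+\delta_2+\delta_j)\le(3m-1)\delta$. Otherwise, this sum is at most $2m\delta$, and $2m\le3m-1$ for $n\ge3$. Since $3m-1=3n-7$, we obtain (5).

It remains to prove optimality. We fix $n\ge3$ and use tasks with one correct and one incorrect answer, so answers differ exactly when utilities differ.

*The training coefficient.* Let $U^{\rm act}=U$ and $U_j=0$ for $j\in J$. For $z\in(0,1)$, let $(U_1,U_2)$ equal $(0,1)$ with probability $(1+z)/2$ and $(1,0)$ otherwise. Take $s_1=s_2=0$ and $s_j=-M<0$ for $j\in J$. Then $R=z$, $c_j=\delta=0$, and $\mathcal L(s)=\log2+m\phi(M)$. At any scores, the pair $\{1,2\}$ alone has loss at least $\log2-\psi(z)$. Thus $\mathcal E\le\psi(z)+m\phi(M)$. Letting $M\to\infty$ and then $z\to0$, we see from (3) that the coefficient of $\sqrt{\mathcal E}$ must be at least $\sqrt2$.

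*The covariance coefficient.* Use Proposition 1 with $U^{\rm act}=U$, so that $\mathcal E=\delta=0$. As $\xi\to1$, we have
$$\beta\to0,\qquad \frac{R}{m\beta}=\frac{2\xi}{1+\xi}\to1.\tag{14}$$
Here $c_j=\gamma_j+Rp_j=\beta(1+R)$. Hence $R/\sum_j(c_j)_+\to1$.

*The activation-replacement coefficient.* Use the same utilities $U$ and scores, with $\varnothing\in J$. Split the outcome of probability $\beta$ into three equally likely parts. Let $U^{\rm act}$ agree with $U$, with these exceptions:

- On the first part, $U_1^{\rm act}=0$.
- On the second part, $U_2^{\rm act}=1$.
- On the third part, $U_j^{\rm act}=0$ for all $j\in J\setminus\{\varnothing\}$.

Then $\delta=\beta/3$ and $\mathbb E[W^{\rm act}]=-(R+2\delta)$. Since $W^{\rm act}=0$ on the first two parts,
$$c_j=2\delta(R+2\delta)\quad(j\in J\setminus\{\varnothing\}),\qquad c_\varnothing=\delta+3\delta(R+2\delta).$$
By (14), $\big(R-\sum_j(c_j)_+\big)/\delta\to3m-1=3n-7$, while $\mathcal E=0$. $\square$

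*Proof of Corollary 1.* If $R$ exceeds $(c_j+3\delta)/p_j^{\rm act}$ for every $j\in J$, the sum in (4) vanishes. Then $R\le\sqrt{2\mathcal E}$. $\square$

### B.3 The Worst-Case Utility Gap

We define a vector field $v:\mathbb R^n\to\mathbb R^n$. For $j\in J$, let
$$b_j=\frac{2e^{s_j-s_2}}{1+e^{s_j-s_1}},\qquad v_j=\frac1{n-1+b_j}.$$
We set $v_1=0$ and $v_2=d:=1-\sum_{j\in J}v_j$. This field is smooth, and at every point
$$\sum_{i=1}^nv_i=1,\qquad 0<v_j<\frac1{n-1}\le d\le1\quad(j\in J).\tag{15}$$

**Lemma 3 (Rate of loss decrease).** *Let $R=p_2-p_1\ge0$ and $q=1-R$. Suppose that $s_2\ge s_i$ for all $i$, and let $g=s_2-s_1$. Then*
$$-\frac2d\,v\cdot\nabla\mathcal L(s)\ge R-\tanh(g/2)-B(qe^g).$$

*Proof.* Differentiating (9) gives
$$-2v\cdot\nabla\mathcal L=\sum_{i<j}(v_i-v_j)(p_i-p_j)-\sum_{i<j}(v_i-v_j)D_{ij}t_{ij}.$$
Since $\sum_iv_i=1$, the first sum equals $\sum_i(nv_i-1)(p_i-p_1)$. For $j\in J$, we have $nv_j-1=(1-b_j)v_j$.

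Within $J$, the value $b_j$ increases with $s_j$, so $v_j$ decreases with $s_j$. Thus $(v_i-v_j)t_{ij}\le0$ for $i,j\in J$, and we may drop these pairs from the second sum:
$$
\begin{aligned}
-2v\cdot\nabla\mathcal L\ge{}&(nd-1)R-dD_{12}\tanh(g/2)\\
&+\sum_{j\in J}v_j\big[(1-b_j)(p_j-p_1)+D_{1j}t_{1j}\big]-\sum_{j\in J}(d-v_j)D_{2j}t_{2j}.
\end{aligned}\tag{16}
$$

We next bound the two sums in (16). Let $w_j=e^{s_j-s_2}\le1$, so that $b_j=2w_j/(1+e^gw_j)$. Since $g\ge0$,
$$t_{1j}=1-e^gb_j,\qquad (1+e^g)b_j\le2,\qquad 0\le t_{2j}=1-\frac{2w_j}{1+w_j}\le1-b_j.$$
Using $p_j-p_1=a_{j1}-a_{1j}$ and $a_{1j}\le p_1\le q$, we find that the bracket in (16) equals
$$\big(2-(1+e^g)b_j\big)a_{j1}-(e^g-1)b_ja_{1j}\ge-q(e^g-1)b_j.$$
In the last sum of (16), we have $d-v_j\ge0$ and $D_{2j}t_{2j}\le1-b_j$.

Let $K=(n-1)d-1$. From $b_jv_j=1-(n-1)v_j$ and $\sum_{j\in J}v_j=1-d$, we obtain
$$\sum_{j\in J}b_jv_j=\sum_{j\in J}(d-v_j)=K,\qquad nd-1=d+K.$$
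We substitute these relations into (16) and use $D_{12}\le1$ and $R=1-q$:
$$-2v\cdot\nabla\mathcal L\ge d\big(R-\tanh(g/2)\big)-qe^gK+\sum_{j\in J}(d-v_j)b_j.\tag{17}$$
For $n=2$, we have $K=0$ and $B=0$, so (17) is the claim.

For $n\ge3$, we have $d<1$, and the Cauchy–Schwarz inequality gives
$$\sum_{j\in J}b_j=\sum_{j\in J}\frac1{v_j}-m(n-1)\ge\frac{m^2}{1-d}-m(n-1)=\frac{mK}{1-d}.$$
Therefore,
$$\sum_{j\in J}(d-v_j)b_j\ge\frac{dmK}{1-d}-K=\frac{K^2}{1-d}.$$
Set $x=(1-d)/d>0$ and $y=qe^g$, so that $K/d=m-x$. After division by $d$, the last two terms of (17) sum to at least
$$
\begin{aligned}
-y(m-x)+\frac{(m-x)^2}{x}&=(1+y)x+\frac{m^2}{x}-m(2+y)\\
&\ge2m\sqrt{1+y}-m(2+y)=-B(y),
\end{aligned}
$$
by the arithmetic–geometric mean inequality. $\square$

*Proof of Theorem 2.* We write $\eta=\eta_n$.

*Upper bound.* We may assume $R>\eta$. Let $\rho=(R-\eta)/(1-\eta)\in(0,1]$, so that
$$R=\rho+(1-\rho)\eta,\qquad q=1-R=(1-\rho)(1-\eta).$$
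Starting at $s(0)=\tilde s$ from Lemma 1, we follow the differential equation $s'(g)=v(s(g))/d(s(g))$. By (15), its right-hand side is smooth and bounded, so the solution exists for all $g\ge0$.

Along the solution, $s_1$ is constant, $s_2$ increases at rate one, and every other score increases at rate at most one. Hence $s_2(g)-s_1(g)=g$, and $s_2(g)$ remains a highest score. The displacement $s(g)-s(0)$ also satisfies the condition of Lemma 1. Lemmas 1 and 3 give
$$2\mathcal E\ge\int_0^{2\rho/3}\big[R-\tanh(g/2)-B(qe^g)\big]\,\mathrm dg.\tag{18}$$

For $m\ge1$ and $0<y\le1$, we have $yB'(y)/B(y)=1+(1+y)^{-1/2}\ge3/2$. Consequently, $B(\lambda y)\le\lambda^{3/2}B(y)$ for $\lambda,y\in[0,1]$, and this also holds for $m=0$. On the range of integration, $\lambda=(1-\rho)e^g\le1$. By (8),
$$B(qe^g)=B\big(\lambda(1-\eta)\big)\le\eta(1-\rho)^{3/2}e^{3g/2}.$$
Using this bound and $\tanh(g/2)\le g/2$ in (18), we obtain
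$$
\begin{aligned}
2\mathcal E&\ge\frac23\rho R-\frac{\rho^2}{9}-\frac23\eta(1-\rho)^{3/2}(e^\rho-1)\\
&\overset{(a)}{\ge}\frac23\rho\big(R-(1-\rho)\eta\big)-\frac{\rho^2}{9}=\frac59\rho^2.
\end{aligned}
$$
Step (a) uses $\sqrt{1-\rho}\,(e^\rho-1)\le(1-\rho/2)(e^\rho-1)\le\rho$, which follows from $e^\rho\le(2+\rho)/(2-\rho)$. Thus $\rho\le\sqrt{18\mathcal E/5}\le2\sqrt{\mathcal E}$, which is (6).

*Lower bound.* Fix $\rho\in[0,1)$. We use Table 1 with
$$\xi=(1-\rho)k,\qquad\beta=(1-\rho)\frac{k(1+k)}2,\qquad\alpha=1-\beta-\xi.$$
Let $\sigma=(1-\rho)k/2$, and take $s_1=s_2=0$ and $s_j=\log\frac\sigma{1-\sigma}<0$ for $j\in J$. By (8),
$$R=1-2\beta-\xi=\eta+(1-\eta)\rho.$$
We show that $\mathcal E\le\rho^2$.

We first rewrite the loss, whose weights are given by (10). For each $j\in J$, we move weight $f=\xi k/2$ from $a_{21}$ to $a_{12}$, from $a_{1j}$ to $a_{j1}$, and from $a_{j2}$ to $a_{2j}$. At any scores $s'$, this changes the loss by
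$$f\big[(s'_2-s'_1)+(s'_1-s'_j)+(s'_j-s'_2)\big]=0.$$
The new weights $\bar a$ have the same pair totals $D_{12}=1-\xi$, $D_{1j}=\xi$, and $D_{2j}=1$. They satisfy
$$\bar a_{21}-\bar a_{12}=R-2mf=\rho,\qquad \bar a_{j1}=\xi k/2,\qquad \bar a_{j2}=\beta-f=\sigma.$$
All new weights are nonnegative, since $\rho\le1-\xi$.

Each pair loss is its total weight times a binary cross-entropy. It exceeds its own infimum by that weight times a Kullback–Leibler divergence between Bernoulli distributions. This divergence is zero for the pairs $\{2,j\}$. The infimum of $\mathcal L$ is at least the sum of the pairwise infima. With $z=\rho/(1-\xi)$, we therefore have
$$\mathcal E\le(1-\xi)\psi(z)+m\xi\,\mathrm{KL}(k/2\,\|\,\sigma).\tag{19}$$

For the first term, (8) gives $1/(1-\xi)=1+(1-z)/\sqrt n$. Also, $z\big(1+(1-z)/\sqrt n\big)\le z(2-z)\le1$. By (3),
$$
\begin{aligned}
(1-\xi)\psi(z)&\le\rho^2\Big(\frac12+\frac{z^2}5\Big)\Big(1+\frac{1-z}{\sqrt n}\Big)\\
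&\le\rho^2\Big(\frac12+\frac{1-z}{2\sqrt n}+\frac z5\Big)\le\rho^2\max\Big\{\frac7{10},\ \frac12+\frac1{2\sqrt n}\Big\}.
\end{aligned}
$$
For the second term,
$$m\xi\,\mathrm{KL}(k/2\,\|\,\sigma)=m\xi\int_\sigma^{k/2}\frac{k/2-x}{x(1-x)}\,\mathrm dx\le m\xi\,\frac{(k/2-\sigma)^2}{2\sigma(1-k/2)}=\frac{\eta}{4-2k}\,\rho^2.$$
For $n\ge4$, these two coefficients of $\rho^2$ are at most $3/4$ and $1/4$, since $\eta\le1-2k$. For $n\in\{2,3\}$, they are below $0.86$ and $0.05$. In both cases, (19) gives $\mathcal E\le\rho^2$.

Taking $\rho=\sqrt\varepsilon$ proves (7) for $\varepsilon<1$. The case $\varepsilon=1$ follows because $G_n$ is nondecreasing. Finally, (6) and Proposition 1 show that $G_n(0)=\eta_n$ and that this value is attained. $\square$

*Proof of Corollary 2.* Let $U_i\in[0,1]$. Draw $T$ uniformly from $[0,1]$, independently of the utilities, and set $\bar U_i=\mathbf 1\{U_i>T\}$. Then
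$$\mathbb E[\bar U_i]=\mathbb E[U_i],\qquad \mathbb E(\bar U_i-\bar U_j)_+=\mathbb E(U_i-U_j)_+.$$
The binary utilities $\bar U$ thus have the same gap and the same loss function as $U$, so (6) applies. The lower bound remains valid because binary utilities are a special case. The statement about averages follows from Jensen's inequality for the square root. $\square$

## Appendix C: Discussions

Theorem 2 is exact at $\varepsilon=0$. For positive $\varepsilon$, it determines $G_n(\varepsilon)-\eta_n$ within a factor of two, and the exact curve remains open. As in Meng et al. (2026), the excess loss is measured against unrestricted scores, so it includes the approximation error of CGD's linear scoring function. Our lower bounds concern worst-case distributions and do not show that language models produce such distributions.

The gap $\eta_n$ comes from discarding ties. Counting a tie as half a win for each side replaces every $D_{ij}$ in (9) by one. A minimizer then orders the combinations by expected utility, as a case of the Borda equivalence of Siththaranjan et al. (2024). Whether this change helps CGD with limited training data is an empirical question.
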